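# Frozen Fair Scores Under Group-Conditional Prior Probability Shift: Incompatibility, a Square-Root Law, and Optimal Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

Equalized odds survives any change of class prevalences within demographic groups. This suggests certifying one fair score in advance and, after each shift, changing only how the score is turned into a decision. We determine the worst-case cost of this plan for $k$ classes, relative to retraining a fair classifier after the shift. *First*, although the plan is lossless for two classes, it can lose almost all accuracy for many. In an explicit two-group model, retrained fair classifiers are perfect while every frozen fair score has vanishing accuracy under some shift. *Second*, we prove a tight law. If the score may violate equalized odds by $\varepsilon$ and class odds change by at most a factor $R$, the worst-case accuracy ratio is $\Theta(\min\{\sqrt k,1/\varepsilon,R\})$. The lower bound needs only two groups and covers scores of any dimension. The $\sqrt k$ upper bound is attained by the fair classifier that maximizes the product of its recalls. *Third*, a library of $2^b$ certified scores reduces the ratio only to $\sqrt{k/b}$, up to logarithmic factors. These results also quantify how far the Blackwell order is from having greatest lower bounds.

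## 1. Introduction

A vendor supplies a diagnostic score for a thousand conditions to many clinics. An auditor has checked that, among patients with any given condition, the score has the same distribution in every demographic group. Each clinic has its own case mix and reweights the score accordingly. The audit remains valid at every clinic. How much accuracy does a clinic give up by using this score instead of building its own fair classifier?

Asiaee and Aryan (2026) study this kind of shift under the name *group-conditional prior probability shift* (GPPS). For binary labels, they show that equalized odds is invariant, and they adapt a fixed score to the target by posterior correction and thresholding. They suggest that the same ideas extend to multi-class outcomes.

Invariance does extend. However, a constant classifier is invariant too, so the useful question is whether one fair score can also remain *competitive*. For two classes it can, by a classical theorem of Blackwell (1953). For three or more classes, a most informative fair score need not exist (Bertschinger and Rauh, 2014). That qualitative fact leaves open whether some fair score is always nearly optimal.

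We show that the loss can be nearly total, and we find its exact order.

**Contributions.**

- **Incompatibility.** We give an explicit two-group model in which each of $\sqrt k$ shifts admits a perfect fair classifier, yet every score with fairness violation $\varepsilon$ has average accuracy at most $\sqrt2\,k^{-1/4}+\varepsilon$ (Theorem 4.2).
- **A square-root law.** A second construction improves this to $O(k^{-1/2}+\varepsilon)$ (Theorem 4.3). It gives matching bounds in the number of classes, the fairness tolerance and the size of the shift (Theorem 4.4).
- **An optimal frozen score.** One fair classifier, chosen without reference to any prevalence, attains the $\sqrt k$ bound. It also approximates every other fair score for every nonnegative utility (Theorem 5.1).
- **Libraries.** We determine, up to logarithmic factors, the benefit of certifying many scores. A constant ratio requires exponentially many (Theorem 6.1).

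Appendix A reviews earlier work, and Appendix B contains all proofs.

## 2. Setup and Notation

### 2.1 Random Variables and Domains

Let $X$ be a feature in a standard Borel space $\mathcal X$, let $Y\in[k]$ be a label with $k\ge2$, and let $A$ be one of finitely many groups. A *model* is a family of laws $P_{a,y}$ of $X$ given $(A,Y)=(a,y)$.

Under GPPS the model is common to all domains, while the joint law $w$ of $(A,Y)$ changes. We write $\pi$ for the $Y$-marginal of $w$. The source marginal $\pi^{\rm src}$ has full support.

We write $P\phi=\int\phi\,dP$, and $\mathrm{TV}\in[0,1]$ for total variation distance. The letters $c,C$ denote positive universal constants.

### 2.2 Scores and Fairness

A *score* $S$ is a possibly randomized function of $(X,A)$ with values in any standard Borel space. Probability vectors and learned representations are examples. A *classifier* is a score with values in $[k]$. A *decoder* is a possibly randomized function of a score.

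**Definition 2.1 (Equalized odds).** A score is *$\varepsilon$-fair* if, for all $y,a,a'$,
$$\mathrm{TV}\big(\mathrm{Law}(S\mid Y=y,A=a),\ \mathrm{Law}(S\mid Y=y,A=a')\big)\le\varepsilon .$$
It is *fair* if $\varepsilon=0$.

For classifiers, this is the criterion of Hardt et al. (2016). It does not involve $w$, and decoders preserve it.

A fair classifier $\hat Y$ has a *recall vector* $r_y=\mathbb P(\hat Y=y\mid Y=y)$ that is the same in all groups and domains. Let $\mathcal D$ be the set of these vectors. The accuracy obtained by fair retraining is
$$\mathrm{Opt}(\pi)=\max_{r\in\mathcal D}\langle\pi,r\rangle .$$

## 3. Frozen Scores Under GPPS

A score is *frozen* if it is chosen with full knowledge of the model but before the target $w$ is known. Its decoder is chosen afterwards. Let $\mathrm{Acc}(S,w)$ be the supremum of target accuracies over fair classifiers obtained by decoding $S$.

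**Definition 3.1 (Price of freezing).** A shift has *size at most* $R\in[1,\infty)$ if
$$\max_y\frac{\pi_y}{\pi^{\rm src}_y}\le R\,\min_y\frac{\pi_y}{\pi^{\rm src}_y}.$$
The value $R=\infty$ allows all shifts. Define
$$\mathrm{Price}(k,\varepsilon,R)=\sup_{\text{model},\ \pi^{\rm src}}\ \ \inf_{S\ \varepsilon\text{-fair}}\ \ \sup_{w\text{ of size}\le R}\ \frac{\mathrm{Opt}(\pi)}{\mathrm{Acc}(S,w)} .$$

Both classifiers in this ratio are fair. The price therefore measures only the cost of imposing fairness before the shift.

Requiring the whole score to be fair may look stronger than necessary. In fact, it is forced by posterior correction (Saerens et al., 2002), even if we ask only for equal recalls.

**Proposition 3.2 (Fair corrections require a fair score).** Let $S$ take values in the open probability simplex. For $\lambda\in(0,\infty)^k$, let $\hat Y_\lambda\in\arg\max_y\lambda_yS_y$. If every $\hat Y_\lambda$ has the same recalls in all groups, then $S$ is fair.

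**Remark 3.3 (A stronger benchmark).** Our lower bounds hold for $\mathrm{Acc}^+(S,w)\ge\mathrm{Acc}(S,w)$, the best accuracy of *any* function of $(S,A)$, fair or not. They use two equally likely groups with a common class prior $\pi$. In that case we write $\pi$ in place of $w$.

## 4. The Price of Freezing

### 4.1 Two Classes and Three

**Proposition 4.1.** We have $\mathrm{Price}(2,0,\infty)=1$, whereas $\mathrm{Price}(k,0,\infty)\ge9/8$ for all $k\ge3$.

The binary statement is classical. The intersection of the groups' ROC regions is the ROC region of a single fair score. With three classes, the best fair tests for different pairs of classes can already be incompatible.

### 4.2 Incompatibility: An Explicit Model

Let $q$ be prime. Features are words $x\in\mathbb F_q^{\,q}$, with positions indexed by $i\in\mathbb F_q$. Classes are pairs $y=(i,j)\in\mathbb F_q^2$. For $a\in\{0,1\}$, put
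$$\mathcal C_a=\{(ai^2+vi+u)_{i\in\mathbb F_q}:u,v\in\mathbb F_q\},\qquad P_{a,(i,j)}=\mathrm{Unif}\{x\in\mathcal C_a:x_i=j\}.$$
Thus a member of group 0 reveals a random line through the point $(i,j)$, and a member of group 1 reveals a random parabola through it. Let $\pi^i$ be uniform on $\{i\}\times\mathbb F_q$.

**Theorem 4.2 (Incompatibility).** In this model, which has $k=q^2$ classes, $\mathrm{Opt}(\pi^i)=1$ for all $i$. Every $\varepsilon$-fair score satisfies
$$\frac1q\sum_i\mathrm{Acc}^+(S,\pi^i)\le\sqrt{2/q}+\varepsilon .$$

Each coordinate of $X$ is a fair score, and coordinate $i$ solves the problem posed by $\pi^i$. The dependence between coordinates differs across groups, which prevents a fair score from keeping many of them. With $961$ classes, every fair score has accuracy below $26\%$ under some shift for which fair retraining reaches $100\%$.

### 4.3 The Square-Root Law

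The optimal exponent requires a more rigid model.

**Theorem 4.3 (Optimal incompatibility).** For every prime $q$, there are a two-group model with at most $20000q^2$ classes and priors $(\pi^i)_{i\in\mathbb F_q}$ such that $\mathrm{Opt}(\pi^i)=1$ for all $i$, while every $\varepsilon$-fair score satisfies
$$\frac1q\sum_i\mathrm{Acc}^+(S,\pi^i)\le\frac{18}{q}+C\varepsilon .$$

The construction uses auxiliary classes to force the output probabilities of a fair score to be additive in the coordinates of a word. A nonnegative additive function cannot depend strongly on many coordinates. Enforcing additivity on all words would take exponentially many classes, but we show that $O(q^2)$ words suffice. Kashin's theorem then lets us impose the constraints so that an $\varepsilon$ violation gains only $O(\varepsilon)$ accuracy.

Our main result follows.

**Theorem 4.4 (Square-root law).** For all $k\ge2$, $\varepsilon\in[0,1]$ and $R\in[1,\infty]$,
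$$c\,\min\{\sqrt k,\ 1/\varepsilon,\ R\}\ \le\ \mathrm{Price}(k,\varepsilon,R)\ \le\ \min\{\sqrt k,\ 1/\varepsilon,\ R\}.$$
The upper bound holds for any number of groups. The lower bound holds with two groups and target priors of full support.

Each term corresponds to one strategy. Keeping the source-optimal fair classifier gives $R$. Revealing the raw input with probability $\varepsilon$ gives $1/\varepsilon$. The classifier of Section 5 gives $\sqrt k$. In the worst case, no representation and no correction rule improves on the best of these three by more than a constant factor.

## 5. An Optimal Frozen Score

We treat the classes as parties to a bargaining problem (Nash, 1950).

> **Algorithm 1: Freezing by the product of recalls**
>
> 1. Before deployment, choose a fair classifier $S^*$ whose recall vector $r^*$ maximizes $\sum_y\log r_y$ over $\mathcal D$.
> 2. Given the target prior $\pi$, output $S^*$ if $\langle\pi,r^*\rangle\ge\max_y\pi_y$. Otherwise, output the most prevalent class.

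For finite $\mathcal X$, the first step is a convex program. Using an estimate $\hat\pi$ in the second step costs at most $\|\hat\pi-\pi\|_1$ in accuracy and does not affect fairness.

**Theorem 5.1 (Universal guarantee).** In every model:

1. Algorithm 1 has accuracy at least $\mathrm{Opt}(\pi)/\sqrt k$ under every shift.
2. For every fair score $S'$ there is a decoder $D$ such that, for all labels $y$ and measurable sets $E$,
$$\mathbb P(D(S^*)\in E\mid Y=y)\ \ge\ \frac{1}{2\sqrt k}\,\mathbb P(S'\in E\mid Y=y).$$

By part 2, $S^*$ retains a $1/(2\sqrt k)$ fraction of the best fair value for any nonnegative utility of the label and the decision.

There is also a consequence for the comparison of experiments. The class-conditional laws of fair scores are exactly the *common garblings* of the experiments $(P_{a,y})_{y\in[k]}$. Le Cam's deficiency is
$$\delta(S,S')=\inf_D\max_y\mathrm{TV}\big(\mathrm{Law}(D(S)\mid y),\mathrm{Law}(S'\mid y)\big).$$
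A greatest common garbling $S$ would have $\delta(S,S')=0$ for every common garbling $S'$.

**Corollary 5.2 (Distance from a greatest lower bound).** Over pairs of experiments on $k$ states, with $S,S'$ ranging over their common garblings,
$$1-\frac{C}{\sqrt k}\ \le\ \sup_{\text{pairs}}\ \inf_S\ \sup_{S'}\ \delta(S,S')\ \le\ 1-\frac1{2\sqrt k}.$$

## 6. Guarantees for Libraries of Scores

A vendor could certify several fair scores and let each client choose one after seeing its target. Let $\mathrm{Price}_b(k)$ be the quantity in Definition 3.1 for $\varepsilon=0$ and $R=\infty$, with $S$ replaced by a library of at most $2^b$ fair scores and the denominator maximized over the library.

**Theorem 6.1 (Libraries).** For integers $1\le b\le k$,
$$c\,\frac{\sqrt{k/b}}{\log(2k/b)}\ \le\ \mathrm{Price}_b(k)\ \le\ C\sqrt{\frac kb\,\log\frac{2k}b}.$$
The lower bound holds with two groups.

In particular, guaranteeing any fixed fraction of the retrained accuracy requires $2^{\Omega(k)}$ scores. A library of polynomial size improves on a single score by at most a polylogarithmic factor in the worst case.

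## 7. Discussion

**Practical implications.** With two classes and access to $A$, equalized odds can be imposed before or after the shift with the same result. With more classes, the order matters. A system can avoid the loss by retaining its unconstrained groupwise posteriors and solving the fairness problem again for each target. An audit should then cover that procedure, since a single fair output may be a poor substitute.

**Limitations and extensions.** These are worst-case results about known distributions. More data cannot overcome the lower bounds, but a particular application may have a much smaller price. The constants in Theorem 4.3 are large, so Theorem 4.2 is more informative at moderate $k$. We have not determined the leading constant in Theorem 4.4 or closed the logarithmic gap in Theorem 6.1.

## 8. Conclusion

Under GPPS, a frozen fair score stays fair, but it need not stay close to optimal. Its worst-case accuracy ratio against fair retraining is $\Theta(\min\{\sqrt k,1/\varepsilon,R\})$, and two groups suffice to produce it. A lossless guarantee exists only for binary labels.

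## Broader Impact

Reusable fair scores simplify auditing, and our results identify a cost that their users may bear. They are not an argument against equalized odds: in Theorems 4.2 and 4.3, fairness is compatible with perfect accuracy. The alternative we describe requires retaining more sensitive information, which has privacy costs of its own.

## Appendix A. Related Work

**Fairness under prevalence shift.** Asiaee and Aryan (2026) prove invariance of equalized odds under GPPS, and Parikh et al. (2026) state the corresponding fact for representations. Hardt et al. (2016) and Xian and Zhao (2024) construct fair classifiers for a given distribution. We compare these two routes to target fairness.

**Fair representations.** Madras et al. (2018) and Zhao et al. (2020) learn representations aimed at equalized odds. McNamara et al. (2019) study the cost of separating the producer of a fair representation from its user, and our price is a quantity of that kind. Lechner et al. (2021) show that a representation can fail to ensure fairness when the task or distribution changes. In our setting fairness is always preserved, and the loss is in accuracy.

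**Comparison of experiments.** The closest earlier result is that of Bertschinger and Rauh (2014): the Blackwell order is a lattice for two states, but not for more. Kolchinsky (2022) uses common garblings to measure redundant information. Strack and Yang (2024) characterize undominated privacy-preserving signals, and van Rooyen (2026) compares experiments through constrained risks, including equalized odds. We know of no earlier lower bound on approximate greatest common garblings that grows with $k$.

**Sources of the techniques.** Choosing a score before learning the prior parallels state discrimination with post-measurement information (Ballester et al., 2008). The proof of Theorem 4.2 is a coherence argument in the style of Donoho and Stark (1989). Additive response functions occur in the generalized probabilistic theories of Barrett (2007), and Fawzi et al. (2013) connect norm embeddings to uncertainty relations.

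Lemma B.1 combines an estimate of the type in Johnson and Schechtman (1989) with sampling of an $L_1$ subspace. The general embedding theorem of Talagrand (1990) would cost a logarithm, which we avoid here. The bargaining argument resembles the analysis of proportional fairness by Bertsimas et al. (2011). The upper bound in Theorem 6.1 has the form of Barvinok's (2014) bound for polytope approximation, and we give a direct proof.

## Appendix B. Complete Proofs

**Conventions.** The set $\mathcal D$ is convex and contains the unit vectors, which come from constant classifiers. It is also compact. Indeed, relative to a measure dominating the model, the output probabilities of fair classifiers form a weak-* compact subset of a finite product of $L^\infty$ spaces, and recalls are continuous in that topology.

All our lower-bound models have finite $\mathcal X$. Given a score, choose a measure $\nu$ dominating its finitely many conditional laws. Let $\phi_{a,s}(x)\ge0$ be the density of $S$ at $s$ given $(X,A)=(x,a)$, and put $f_{a,s}(y)=P_{a,y}\phi_{a,s}$. Then
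$$\int\phi_{a,s}(x)\,d\nu(s)=1,\qquad \mathrm{Acc}^+(S,\pi)=\frac12\sum_{a=0}^1\int\max_y\pi_yf_{a,s}(y)\,d\nu(s).\tag{1}$$
In particular, $\mathrm{Acc}^+$ is convex in $\pi$.

Duplicating a class adds no fairness constraint, so any model can be padded to have more classes. For $y=(i,j)$ and a word $x$, write $e_y(x)=\mathbf 1\{x_i=j\}$.

### B.1 Proof of Proposition 3.2

Fix $y$. The vector $U=(S_d/S_y)_{d\ne y}$ determines $S$. With $t_d=\lambda_y/\lambda_d$,
$$\{U_d<t_d\ \forall d\}\subseteq\{\hat Y_\lambda=y\}\subseteq\{U_d\le t_d\ \forall d\}.$$
Condition on $Y=y$. If no $t_d$ is an atom of $U_d$ in any group, equality of recalls says that the groups' distribution functions of $U$ agree at $t$. Only countably many values are excluded in each coordinate, so right-continuity gives agreement everywhere. ∎

### B.2 Proof of Proposition 4.1

*Two classes.* Let $Z_a=\{(P_{a,1}\phi,P_{a,2}\phi):0\le\phi\le1\}$ and $Z=\bigcap_aZ_a$. The set $Z$ is compact and convex, contains $(0,0)$, and is symmetric about $(\frac12,\frac12)$. Its upper boundary is therefore a concave distribution function $\beta$ on $[0,1]$, possibly with an atom at $0$.

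Consider the experiment whose two laws are $\mathrm{Unif}[0,1]$ and $\beta$. By the Neyman–Pearson lemma, its ROC region is $Z$. Blackwell's (1953) theorem states that a two-state experiment is a garbling of another whenever its ROC region is contained in the other's. Each group can thus generate this experiment, which gives a fair score. Every fair classifier has its rates in $Z$, so a decoder of this score reproduces them.

*Three classes.* Let $\mathcal X=[3]$. In group 0, $X$ equals $Y$ with probability $2/3$ and each other value with probability $1/6$. In group 1, $X$ is uniform on $[3]\setminus\{Y\}$.

Predict class 1 with probabilities $(1,0,\frac12)$ at $x=1,2,3$ in group 0, and with probabilities $(0,1,\frac12)$ in group 1. Otherwise predict class 2. In both groups, the probabilities of predicting class 1 given $Y=1,2,3$ are $(\frac34,\frac14,\frac12)$. By symmetry, $\mathrm{Opt}\ge3/4$ for the uniform prior on any pair of classes.

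For a fair score, $f_s:=f_{0,s}=f_{1,s}$ almost everywhere. Put $F_s=\sum_yf_s(y)$. The channel of group 0 forces $\min_yf_s(y)\ge F_s/6$, and that of group 1 forces $\max_yf_s(y)\le F_s/2$. Hence
$$\sum_{y<y'}|f_s(y)-f_s(y')|=2(\max f_s-\min f_s)\le\tfrac23F_s .$$
The best accuracy on the pair $\{y,y'\}$ is $\frac12+\frac14\int|f_s(y)-f_s(y')|\,d\nu$. Since $\int F_s\,d\nu=3$, its average over the three pairs is at most $2/3$. The ratio is therefore at least $9/8$ for some pair. Padding handles $k>3$. ∎

### B.3 Proof of Theorem 4.2

A uniform word of $\mathcal C_a$ has uniform, pairwise independent coordinates. Given $Y=(i',j)$, the coordinate $X_i$ therefore equals $j$ if $i=i'$ and is uniform otherwise, in both groups. So the classifier $x\mapsto(i,x_i)$ is fair, and it is perfect under $\pi^i$.

Now let $S$ be $\varepsilon$-fair, and let $m_{a,s}$ be the mean of $\phi_{a,s}$ on $\mathcal C_a$. A word of $\mathcal C_0$ and a word of $\mathcal C_1$ agree in at most two positions. Consequently,
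$$\sum_yf_{0,s}(y)f_{1,s}(y)=\frac1{q^2}\sum_{x\in\mathcal C_0,\ x'\in\mathcal C_1}\phi_{0,s}(x)\,\phi_{1,s}(x')\,\#\{i:x_i=x_i'\}\le2q^2m_{0,s}m_{1,s}.$$
Put $g_s=\min(f_{0,s},f_{1,s})$. By Cauchy–Schwarz,
$$\sum_i\max_jg_s(i,j)\le\Big(q\sum_yg_s(y)^2\Big)^{1/2}\le\sqrt{2q^3m_{0,s}m_{1,s}} .$$
We have $\int\sqrt{m_{0,s}m_{1,s}}\,d\nu\le1$. By $\varepsilon$-fairness, $\int(f_{a,s}(y)-g_s(y))\,d\nu\le\varepsilon$ for each of the $q^2$ classes. Thus, for each $a$,
$$\frac1{q^2}\int\sum_i\max_jf_{a,s}(i,j)\,d\nu\le\sqrt{2/q}+\varepsilon .$$
Average over $a$ and use (1). ∎

### B.4 Proof of Theorem 4.3

Call $\theta=(\theta_{ij})\in\mathbb R^{q\times q}$ *centered* if $\sum_j\theta_{ij}=0$ for all $i$. Treating matrices as vectors, define
$$\psi_\theta(x)=\sum_i\theta_{i,x_i},\qquad\|\theta\|_*=\frac1q\sup\{\langle\theta,g\rangle:\|g\|_\infty\le1,\ \|g\|_2\le\sqrt q\}.$$

**Lemma B.1 (Few words suffice).** For $N=6400q^2$, there are words $W^1,\dots,W^N$ such that every centered $\theta$ satisfies
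$$\frac1N\sum_{n=1}^N|\psi_\theta(W^n)|\ge\frac18\|\theta\|_* .$$

*Proof.* Let $W$ be uniform on $\mathbb F_q^{\,q}$. The variables $T_i=\theta_{i,W_i}$ are independent with mean zero. Symmetrization and Khintchine's inequality with constant $1/\sqrt2$ (Szarek, 1976) give
$$\mathbb E|\psi_\theta(W)|\ge\frac1{2\sqrt2}\,\mathbb E\Big(\sum_iT_i^2\Big)^{1/2}.$$
Take $g$ as in the definition of $\|\theta\|_*$, and put $Z_i=|g_{i,W_i}|$. Then $Z_i\le1$ and $\mathbb E\sum_iZ_i^2\le1$. By Cauchy–Schwarz,
$$\Big(\sum_iT_i^2\Big)^{1/2}\ge\sum_i\frac{|T_i|Z_i}{(1+\sum_{l\ne i}Z_l^2)^{1/2}} .$$
In each term, the numerator and denominator are independent. By Jensen's inequality, the right side has expectation at least $\sum_i\mathbb E[|T_i|Z_i]/\sqrt2\ge\langle\theta,g\rangle/(\sqrt2q)$. Therefore
$$\mathbb E|\psi_\theta(W)|\ge\|\theta\|_*/4.\tag{2}$$

Draw $W^1,\dots,W^N$ independently and uniformly. Let $\sigma_n$ be independent random signs, and put $G_y=N^{-1}\sum_n\sigma_ne_y(W^n)$. In the next display, suprema range over centered $\theta$ with $\|\theta\|_*\le1$. Symmetrization and contraction for the 1-Lipschitz map $t\mapsto|t|$ each cost a factor 2 (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Hence
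$$\mathbb E\sup_\theta\Big|\frac1N\sum_n|\psi_\theta(W^n)|-\mathbb E|\psi_\theta(W)|\Big|\le4\,\mathbb E\sup_\theta|\langle\theta,G\rangle|\le4\,\mathbb E\max\{q\|G\|_\infty,\sqrt q\|G\|_2\}.$$
For each of the $q^2$ coordinates,
$$\mathbb EG_y^2=\frac1{Nq},\qquad\mathbb EG_y^4\le\frac{N/q+3N^2/q^2}{N^4}\le\frac4{N^2q^2}.$$
It follows that $\sqrt q\,\mathbb E\|G\|_2\le q/\sqrt N$ and $q\,\mathbb E\|G\|_\infty\le q\,\mathbb E\|G\|_4\le\sqrt2q/\sqrt N$.

The expected uniform deviation is thus at most $4(1+\sqrt2)/80<1/8$. Fix a sample with deviation at most $1/8$, and apply (2) and homogeneity. ∎

**The feature space.** Let $\mathcal X$ be the disjoint union of $\mathcal C_0$ and the list $W^1,\dots,W^N$, with repeated words treated as distinct points. Then $|\mathcal X|=6401q^2$. Let $\mu$ give mass $1/2$ to each part, uniformly within the part. Norms and inner products of functions on $\mathcal X$ refer to $\mu$.

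Let $V=\{t+\psi_\theta:t\in\mathbb R,\ \theta\text{ centered}\}$ be the space of additive functions on $\mathcal X$. It contains the constants and every $e_y$. For $y\in\mathbb F_q^2$, let $P_y$ be uniform on $\{x\in\mathcal C_0:e_y(x)=1\}$. Define the seminorm
$$\Phi(\phi)=\max_{B\subseteq\mathbb F_q^2,\ |B|=q}\ \frac1q\sum_{y\in B}|P_y\phi| .$$

**Lemma B.2.** Every $\phi:\mathcal X\to\mathbb R$ satisfies $\Phi(\phi)\le18\|\phi\|_1+20\,\mathrm{dist}_2(\phi,V)$.

*Proof.* Write $\mathbb E_{\mathcal C}$ and $\mathbb E_W$ for the averages over the two parts of $\mathcal X$. Let $v=t+\psi_\theta\in V$. Pairwise independence gives $P_yv=t+\theta_y$ and $\mathbb E_{\mathcal C}v=t$. Taking $g$ to be a signed indicator of $B$ shows that $\Phi(v)\le|t|+\|\theta\|_*$. Now $|t|\le\mathbb E_{\mathcal C}|v|\le2\|v\|_1$, and Lemma B.1 gives
$$\|\theta\|_*\le8\,\mathbb E_W|v-t|\le8(\mathbb E_W|v|+\mathbb E_{\mathcal C}|v|)=16\|v\|_1 .$$
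So $\Phi(v)\le18\|v\|_1$.

Next let $h$ be any function, and put $e_B=\sum_{y\in B}e_y$. Pairwise independence gives $\mathbb E_{\mathcal C}e_B^2\le2$ when $|B|=q$. Therefore
$$\frac1q\sum_{y\in B}|P_yh|\le\mathbb E_{\mathcal C}[|h|\,e_B]\le\big(2\,\mathbb E_{\mathcal C}h^2\big)^{1/2}\le2\|h\|_2 .$$
Finally, write $\phi=v+h$ with $v\in V$ and $h\perp V$, and use $\|v\|_1\le\|\phi\|_1+\|h\|_2$. ∎

**The classes.** We use Kashin's theorem (Kashin, 1977; see Ball, 1997, Lecture 4). There is a universal $c_0>0$ such that every $d$-dimensional Euclidean space has two orthonormal bases whose vectors $u_1,\dots,u_{2d}$ satisfy
$$\sum_{l=1}^{2d}|\langle u_l,h\rangle|\ge c_0\sqrt d\,\|h\|_2\quad\text{for all }h.\tag{3}$$
Apply it to $V^\perp\subset L^2(\mu)$. Each $u_l$ has mean zero, so its positive and negative parts have the same integral $m_l\le1/2$. The model has three kinds of classes.

- *Main classes.* For each $y\in\mathbb F_q^2$, both groups have law $P_y$.
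- *Point classes.* For each $x\in\mathcal X$, both groups have the point mass at $x$.
- *Constraint classes.* For each $l\le2d$, group 0 has $\mu$-density $u_l^++1-m_l$, and group 1 has $\mu$-density $u_l^-+1-m_l$.

There are at most $q^2+3|\mathcal X|\le20000q^2$ classes.

Any classifier that ignores $A$ and has all its output probabilities in $V$ is fair, because the two densities of a constraint class differ by $u_l\perp V$. This applies to $x\mapsto(i,x_i)$. Hence $\mathrm{Opt}(\pi^i)=1$ for the uniform prior $\pi^i$ on the main classes $\{i\}\times\mathbb F_q$.

**Bounding a frozen score.** Let $S$ be $\varepsilon$-fair, and fix a group $a$. The point classes show that the two groups' scoring rules differ by at most $\varepsilon$ in total variation at every $x$. Using the rule of group $a$ for both groups therefore gives a $2\varepsilon$-fair score. For the constraint classes, this means
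$$\int|\langle u_l,\phi_{a,s}\rangle|\,d\nu(s)\le4\varepsilon\qquad(l\le2d).$$
Sum over $l$, and apply (3) to the projection of $\phi_{a,s}$ onto $V^\perp$:
$$\int\mathrm{dist}_2(\phi_{a,s},V)\,d\nu\le8\sqrt d\,\varepsilon/c_0\le Cq\varepsilon .$$
Since $\phi_{a,s}\ge0$, (1) gives $\int\|\phi_{a,s}\|_1\,d\nu=1$. Lemma B.2 now yields
$$\int\Phi(\phi_{a,s})\,d\nu\le18+Cq\varepsilon.\tag{4}$$
Choosing one maximizing $j$ for each $i$ gives $\sum_i\max_jf_{a,s}(i,j)\le q\,\Phi(\phi_{a,s})$. By (1) and (4), the average of $\mathrm{Acc}^+(S,\pi^i)$ is at most $18/q+C\varepsilon$. ∎

### B.5 Proof of Theorem 4.4

*Upper bound.* Theorem 5.1, proved below, gives $\sqrt k$.

For $1/\varepsilon$, let $S$ equal $(X,A)$ with probability $\varepsilon$ and a blank symbol otherwise. This score is $\varepsilon$-fair. Apply the target-optimal fair classifier when the input is revealed, and predict a fixed class otherwise. The result is fair and has accuracy at least $\varepsilon\,\mathrm{Opt}(\pi)$.

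For $R$, let $r^0\in\mathcal D$ be optimal for $\pi^{\rm src}$. Then
$$\mathrm{Opt}(\pi)\le\Big(\max_y\frac{\pi_y}{\pi_y^{\rm src}}\Big)\langle\pi^{\rm src},r^0\rangle\le R\,\langle\pi,r^0\rangle .$$

*Lower bound.* Put $M=\min\{\sqrt k,1/\varepsilon,R\}$. The price is always at least 1, so we may assume $M\ge300$. By Bertrand's postulate, there is a prime $q\in[M/300,M/150]$. It satisfies $20000q^2\le k$, $\varepsilon\le1/q$ and $2q+1\le R$.

Pad the model of Theorem 4.3 to $k$ classes. Let $\pi^{\rm src}$ spread mass $1-1/q$ uniformly over the main classes and mass $1/q$ uniformly over the others. Each target $\tilde\pi^i=(\pi^i+\pi^{\rm src})/2$ has full support and size at most $2q+1$. Also, $\mathrm{Opt}(\tilde\pi^i)\ge1/2$.

For an $\varepsilon$-fair score, Theorem 4.3 gives $\alpha:=q^{-1}\sum_i\mathrm{Acc}^+(S,\pi^i)\le C/q$. By convexity, $\mathrm{Acc}^+(S,\pi^{\rm src})\le\alpha+1/q$, and hence
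$$\frac1q\sum_i\mathrm{Acc}^+(S,\tilde\pi^i)\le\alpha+\frac1{2q}.$$
Some target therefore has ratio at least $cq\ge cM/300$. ∎

### B.6 Proof of Theorem 5.1

The set $\mathcal D$ contains $(1/k,\dots,1/k)$, so $r^*$ exists and has positive coordinates. First-order optimality gives
$$\sum_y\frac{r_y}{r_y^*}\le k\qquad\text{for all }r\in\mathcal D.\tag{5}$$

*Part 1.* Let $r$ attain $\mathrm{Opt}(\pi)$, and put $p_y=\pi_yr_y$. By Cauchy–Schwarz and (5),
$$\Big(\sum_y\sqrt{p_y}\Big)^2\le\langle\pi,r^*\rangle\sum_y\frac{r_y}{r_y^*}\le k\,\langle\pi,r^*\rangle.\tag{6}$$
Writing $\pi_{\max}=\max_y\pi_y$, we obtain
$$\mathrm{Opt}(\pi)=\sum_yp_y\le\sqrt{\pi_{\max}}\sum_y\sqrt{p_y}\le\sqrt k\,\max\{\pi_{\max},\langle\pi,r^*\rangle\}.$$
The last maximum is the accuracy of Algorithm 1.

*Part 2.* Let $f'_y$ be the density of $S'$ given $Y=y$, relative to a common dominating measure. Put $B=\{y:r^*_y<k^{-1/2}\}$. If $B$ is empty, it suffices to draw the output from $f'_{S^*}$.

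Otherwise, let $g=\max_{y\in B}f'_y$ and $m=\int g$. Decoding $S'$ by maximum likelihood over $B$ gives a fair classifier whose recalls satisfy $\sum_{y\in B}r_y=m$. By (5),
$$m\le k^{-1/2}\sum_{y\in B}\frac{r_y}{r_y^*}\le\sqrt k .$$
Let $D$ draw from $f'_{S^*}$ or from $g/m$, each with probability $1/2$. Given $Y=y$, its output has density at least $\frac12r_y^*f'_y+\frac12g/m$. The first term is at least $f'_y/(2\sqrt k)$ when $y\notin B$, and the second is when $y\in B$. ∎

### B.7 Proof of Corollary 5.2

If probability measures satisfy $P\ge\lambda Q$, then $\mathrm{TV}(P,Q)\le1-\lambda$. The upper bound thus follows from part 2 of Theorem 5.1.

For the lower bound, we may assume $\sqrt k\ge300$. Use Theorem 4.3 with a prime $q\in[\sqrt k/300,\sqrt k/150]$, and let $S^i$ be the fair classifier that is perfect under $\pi^i$. Every fair $S$ satisfies $\mathrm{Acc}^+(S,\pi^i)\ge1-\delta(S,S^i)$. Hence $\delta(S,S^i)\ge1-18/q$ for some $i$. ∎

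### B.8 Proof of Theorem 6.1

*Upper bound.* Fix an integer $1\le t\le k$. For $T\subseteq[k]$ of size $t$, let $\mathcal D_T$ be the projection of $\mathcal D$ onto the coordinates in $T$. Give $\mathbb R^T$ the norm whose unit ball is $\mathrm{conv}(\mathcal D_T\cup-\mathcal D_T)$. By the volume bound, $\mathcal D_T$ contains a $\frac12$-net of itself with at most $5^t$ points.

A linear functional with nonnegative coefficients has dual norm equal to its maximum on $\mathcal D_T$. Some net point therefore attains at least half of that maximum.

The library consists of $S^*$ and one fair classifier for each net point of each $T$. Its size is at most $1+(5ek/t)^t$. Given $\pi$, let $\alpha$ be the best accuracy in the library. Define $p_y$ as in B.6, and let $T$ index its $t$ largest values. Then $\sum_{y\in T}p_y\le2\alpha$, so $p_y\le2\alpha/t$ outside $T$. By (6),
$$\mathrm{Opt}(\pi)\le2\alpha+\sqrt{2\alpha/t}\,\sqrt{k\alpha}=\big(2+\sqrt{2k/t}\big)\alpha .$$

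Put $\ell=\log_2(2k/b)\ge1$ and $t=\lfloor c_1b/\ell\rfloor$, for a small universal $c_1$. If $t=0$, then $b<\ell/c_1$, and the bound $\sqrt k$ already suffices. Otherwise $t\ge c_1b/(2\ell)$, $b\ge2$, and
$$t\log_2\frac{5ek}t\le\frac{c_1b}{\ell}\Big(\log_2\frac{5e}{c_1}+2\ell\Big)\le\frac b2 .$$
The library then has at most $2^b$ members and ratio at most $C\sqrt{k\ell/b}$.

*Lower bound.* We may assume $M:=\sqrt{k/b}\ge300$. Choose a prime $q\in[M/300,M/150]$. We first analyze one copy of the model in B.4.

For a word $z$, let $\pi^z$ be uniform on the main classes $\{(i,z_i):i\in\mathbb F_q\}$. Let $m$ be the least integer with $m!\ge2|\mathcal X|$, so that $m\le C\log q$. Call $z$ *good* if it agrees with every $x\in\mathcal X$ in fewer than $m$ positions. A uniform $z$ agrees with a fixed word in at least $m$ positions with probability at most $\binom qmq^{-m}\le1/m!$. Hence at least half of all words are good.

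For good $z$, predict $(i,z_i)$ with probability $e_{(i,z_i)}(x)/m$, and give the remaining probability to a fixed class. These probabilities are nonnegative and belong to $V$, so the classifier is fair. Thus
$$\mathrm{Opt}(\pi^z)\ge1/m.\tag{7}$$

Now fix a fair score. The point classes force both groups to use the same rule, so we drop the subscript $a$. The number $\tau_s=\Phi(\phi_s)$ is the mean of the $q$ largest values of $f_s$ on the main classes. At most $q$ values exceed it, which gives $\sum_y(f_s(y)-\tau_s)_+\le q\tau_s$. For main classes, put
$$\rho_y=\int(f_s(y)-\tau_s)_+\,d\nu\in[0,1].$$
By (4), $\int\tau_s\,d\nu\le18$ and $\sum_y\rho_y\le18q$. By (1),
$$\mathrm{Acc}^+(S,\pi^z)\le\frac{18+H(z)}q,\qquad H(z):=\sum_i\rho_{(i,z_i)}.\tag{8}$$
For uniform $z$, the summands of $H$ are independent and lie in $[0,1]$. Therefore $\mathbb Ee^{H(z)}\le e^{18(e-1)}$. Conditioning on $z$ being good at most doubles this expectation, leaving it below $e^{32}$.

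Take $b$ copies of the model, with disjoint feature spaces and disjoint classes, and pad to $k$ classes. Draw independent uniform good words $z^1,\dots,z^b$. Let $\pi$ give mass $1/b$ to copy $h$, distributed within it as $\pi^{z^h}$. Fair classifiers on the copies combine into a fair classifier, so (7) gives $\mathrm{Opt}(\pi)\ge1/m$.

A fair score restricts to a fair score on each copy. Bounding the maximum in (1) by the sum of the maxima over copies, and using (8), gives
$$\mathrm{Acc}^+(S,\pi)\le\frac{18b+\sum_hH_h(z^h)}{bq}.$$
By Markov's inequality for $\exp\sum_hH_h(z^h)$, the sum is at least $33b$ with probability at most $e^{-b}$. Since $2^be^{-b}<1$, some choice of words gives $\mathrm{Acc}^+(S,\pi)\le51/q$ for every score in the library. Hence
$$\mathrm{Price}_b(k)\ge\frac q{51m}\ge c\,\frac{\sqrt{k/b}}{\log(2k/b)} .\qquad∎$$
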